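# Steepest Descent on Softmax Bandits: Only Two $\ell_p$ Norms Take Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized steepest descent converges linearly on the softmax policy gradient objective of a $K$-armed bandit. The known guarantee has the same order for sign GD, normalized GD and greedy coordinate descent. We ask whether the norm matters, and determine the worst-case iteration complexity for every $\ell_p$ norm. From the uniform policy, it is $\Theta(K^{1/p}\ln(K/\epsilon))$. From a general policy, it is not monotone in $p$. Let $L$ be $\ln(K/\epsilon)$ plus the initial logit deficit of the optimal arm. Sign GD ($p=\infty$) needs $\Theta(L)$ iterations, and normalized GD ($p=2$) needs $\Theta(K^2L)$. Every other $p\in(1,\infty)$ needs $2^{\Theta(K)}L$ iterations, and greedy coordinate descent ($p=1$) can converge to a sub-optimal arm. Super-polynomial time and non-convergence both occur for nearly uniform initial policies.

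## 1 Introduction

Several recent works explain why normalizing the gradient helps in policy optimization. On the softmax objective of a bandit with known rewards, constant step-size gradient descent (GD) converges at a $\Theta(1/T)$ rate (Mei et al., 2020a), whereas normalized GD converges linearly (Mei et al., 2021). Vaswani, Sun and Babanezhad (2026) extend the linear rate to normalized steepest descent (NSD). This family is indexed by an $\ell_p$ norm. It includes `Sign GD`, `Norm.GD`, and sign coordinate descent with the Gauss–Southwell rule (`Sign CD-GS`). App. A reviews this literature.

These analyses combine non-uniform smoothness with a Łojasiewicz inequality whose constant is $\mu=\inf_t\pi_t(a^*)$, the smallest probability ever given to the optimal arm. From the uniform policy on $K$ arms, $\mu=1/K$. The bound of Mei et al. (2021) is then $O(K\ln(1/\epsilon))$ for `Norm.GD`. Tracking constants in Vaswani et al. (2026, Cor. 1) gives $O(K^2\ln(1/\epsilon))$ for all three methods. From other policies, $\mu$ depends on the trajectory, and these works do not quantify it.

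The existing theory therefore does not say **how the choice of norm affects the time needed to find the best arm**. We answer this question. The table shows the worst-case number of iterations at a constant step-size, with $L$ as in the abstract. Sec. 2 states the parameter ranges.

| Norm | Uniform initialization | Arbitrary initialization |
|---|---|---|
| $p=\infty$ (`Sign GD`) | $\Theta(L)$ | $\Theta(L)$ |
| $2<p<\infty$ | $\Theta(K^{1/p}L)$ | $2^{\Theta(K)}L$ |
| $p=2$ (`Norm.GD`) | $\Theta(\sqrt K\,L)$ | $\Theta(K^2L)$ |
| $1<p<2$ | $\Theta(K^{1/p}L)$ | $2^{\Theta(K)}L$ |
| $p=1$ (`Sign CD-GS`) | $\Theta(KL)$ | $\infty$ |

**Contribution 1:** In Sec. 4.1, we show that `Sign GD` converges linearly from every initialization and with every step-size. Its contraction factor does not depend on the instance. This reduces the known dependence on $K$ from quadratic to logarithmic.

**Contribution 2:** In Sec. 4.2, we prove matching bounds for all $p$ from the uniform policy. For `Norm.GD`, the known factor $K$ improves to $\sqrt K$, up to a logarithm.

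**Contribution 3:** In Sec. 4.3, we remove the constant $\mu$ for every $p\in(1,\infty)$. For `Norm.GD`, the resulting bound is polynomial and tight.

**Contribution 4:** In Sec. 5, we prove our main result: every $p\notin\{2,\infty\}$ can take exponential or infinite time. The exponential lower bound of Li et al. (2023) for GD uses a long chain of states. Ours uses one state and a different mechanism.

## 2 Problem Formulation

We are given a non-constant reward vector $r\in[0,1]^K$ with an optimal arm $a^*$. For logits $\theta\in\mathbb R^K$, let $\pi_\theta(a)\propto e^{\theta(a)}$. The goal is to minimize
$$f(\theta)=r(a^*)-\langle\pi_\theta,r\rangle .$$
At iteration $t\ge1$, write
$$\pi_t=\pi_{\theta_t},\qquad V_t=\langle\pi_t,r\rangle,\qquad Z_t=\sum_ae^{\theta_t(a)},\qquad G_t(a)=e^{\theta_t(a)}(r(a)-V_t).$$
Then $\nabla f(\theta_t)=-G_t/Z_t\neq0$.

Let $1/p+1/q=1$. NSD sets $\theta_{t+1}=\theta_t+\eta d_t$, where $d_t$ maximizes $\langle d,G_t\rangle$ over $\|d\|_p\le1$. For $p>1$,
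$$d_t(a)=\operatorname{sign}(G_t(a))\left(\frac{|G_t(a)|}{\|G_t\|_q}\right)^{s},\qquad s:=q-1=\frac1{p-1}.\tag{1}$$
The case $s=0$ is `Sign GD`, with $\operatorname{sign}(0)=0$. The case $s=1$ is `Norm.GD`. For $p=1$, one coordinate with the largest $|G_t(a)|$ moves by $\eta\operatorname{sign}(G_t(a))$.

For $\epsilon\in(0,1/5]$, let $T_\epsilon$ be the number of iterates with $f(\theta_t)>\epsilon$. Define
$$R:=\max_a\theta_1(a)-\theta_1(a^*),\qquad L:=R+\ln(K/\epsilon).$$
We call $R$ the *deficit*. Unless stated otherwise, the constants $c,C>0$ and those hidden in asymptotic notation depend only on $p$.

The table reports the worst case of $\eta T_\epsilon$ over instances with deficit at most $R$, for large $K$. The upper bounds hold for all $\eta\le1$. The lower bounds match them in the following ranges:

- For uniform initialization, $\epsilon\le1/K$.
- For arbitrary initialization, $\epsilon\le1/7$ and $R\ge CK\ln K+\ln(1/\epsilon)$. The exponential lower bound also requires $\eta\le p-1$.

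## 3 Properties of the NSD Iterates

This section collects three tools, proved in App. B. Call an arm *rising* if $r(a)>V_t$ and *falling* if $r(a)<V_t$. Since $\sum_aG_t(a)=0$, the two groups balance:
$$\sum_{a\text{ rising}}G_t(a)=\sum_{b\text{ falling}}|G_t(b)|=\tfrac12\|G_t\|_1.\tag{2}$$

**Lemma 1.** For all $p$ and $\eta>0$, we have $V_{t+1}>V_t$. If $\eta\le1$, then
$$e^{-1}\eta\|G_t\|_q\le Z_{t+1}(V_{t+1}-V_t)\le e\,\eta\|G_t\|_q,$$
and $V_{t+1}-V_t\ge e^{-2}\eta\,\pi_t(a)|r(a)-V_t|$ for every arm $a$.

Each logit therefore increases until $V_t$ reaches the reward of its arm, and never increases again.

The second tool is a change of variables that makes the dynamics almost additive. For $1<p<\infty$, define
$$X_t(a)=e^{-s\theta_t(a)},\qquad \sigma_t=s\eta/\|G_t\|_q^s .$$

**Lemma 2.** For $1<p<\infty$,
$$X_t(a)-X_{t+1}(a)=\phi_t(a)\,\sigma_t\operatorname{sign}(r(a)-V_t)\,|r(a)-V_t|^s,$$
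where $\phi_t(a)\in[e^{-s\eta},1]$ for rising arms and $\phi_t(a)\in[1,e^{s\eta}]$ otherwise.

The third tool shows that arms with low logits wait for their turn.

**Lemma 3.** Let $1<p<\infty$, $\eta\le1$ and $\Delta\in(0,1)$. Suppose that $\theta_1(a_0)\le0$ and that every arm worse than $a_0$ has reward at most $r(a_0)-2\Delta$. Let $t(a_0)$ be the first iteration at which $V_t\ge r(a_0)-\Delta$ and all arms worse than $a_0$ have non-positive logits.

Then $t(a_0)<\infty$. Moreover, for a constant $C_0=C_0(p)>0$, every arm $a$ satisfies
$$\theta_1(a)\le\theta_1(a_0)-\ln(1/\Delta)-C_0\quad\Longrightarrow\quad\theta_t(a)\le\theta_1(a)+2\ \text{ for all }t\le t(a_0).$$

## 4 Convergence of Steepest Descent

We begin with `Sign GD`, and then treat finite $p$ under uniform and arbitrary initializations. Complete proofs are in App. C.

### 4.1 Sign GD

**Theorem 1.** For $p=\infty$, every $\theta_1$ and every $\eta>0$,
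$$f(\theta_{T+1})\le\frac{f(\theta_1)}{\pi_1(a^*)^2}\left(\frac{1+e^{-\eta}}2\right)^{2T}.$$
For $\eta\le1$, this gives $T_\epsilon=O(L/\eta)$, which is tight.

**Proof Sketch:** If the rising arms hold most of the probability, then $\|\nabla f\|_1/\pi(a^*)$ contracts. Otherwise, $1/\pi(a^*)$ contracts. The product of these two quantities, taken one iteration apart, contracts at every step and bounds $f$.

### 4.2 Uniform Initialization

**Theorem 2.** Let $1\le p<\infty$, $\eta\le1$ and $R=0$. Then
$$T_\epsilon=O\big(K^{1/p}\ln(K/\epsilon)/\eta\big).$$
For $K\ge8$ and $\epsilon\le1/K$, some reward vector attains this order from the uniform policy.

**Proof Sketch:** When $R=0$, no logit grows faster than that of $a^*$. Up to errors with sum $O(\ln K)$, the logarithm of $\|\nabla f\|_q/\pi(a^*)$ then drops by $\Omega(\eta\sum_a|d_t(a)|^{p+1})$ per step. Since $\|d_t\|_p=1$, the inner sum is at least $K^{-1/p}$.

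### 4.3 Arbitrary Initialization

**Theorem 3.** Let $\eta\le1$ and let $\theta_1$ be arbitrary.

- For $1<p<\infty$, we have $T_\epsilon\le2^{O(K)}L/\eta$.
- For $p=2$, we have $T_\epsilon=O(K^2L/\eta)$.
- For $p=2$, $K\ge8$ and $R\ge CK\ln K$, some instance with deficit $R$ has $T_{1/5}=\Omega(K^2R/\eta)$.

**Proof Sketch:** Measure each logit by its height above a level that lies $O(\ln(K/\epsilon))$ below $\theta_t(a^*)$. For $p=2$, Eq. (2) shows that the total height cannot increase. Each arm therefore climbs to height $O(KL)$ and descends once. For other $p$, the climb of an arm is bounded in terms of the descents of all worse arms, which gives an exponential recursion. In the lower bound, $\Omega(K)$ arms take turns holding the entire height.

### 4.4 Implications

*Implication 1:* From the uniform policy, the worst-case complexities of `Sign GD`, `Norm.GD` and `Sign CD-GS` are in the ratio $1:\sqrt K:K$.

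*Implication 2:* The Łojasiewicz constant can greatly overstate the difficulty of the problem. On the lower-bound instance of Theorem 3, $\mu=e^{-\Omega(KR)}$. The $O(\ln(1/\epsilon)/\mu)$ guarantee of Mei et al. (2021) is then exponential, although `Norm.GD` finishes in $O(K^2L)$ iterations.

## 5 Inefficiency of the Other Norms

Both $p=2$ and $p=\infty$ are efficient, so one might expect the norms between them to be efficient too. They are not. The proofs for this section are in App. D.

**Theorem 4.** Let $p\in(1,\infty)\setminus\{2\}$ and $\eta\le\min\{1,p-1\}$.

(a) For all $K\ge C$ and $R\ge CK\ln K$, some instance with deficit $R$ has $T_{1/5}\ge e^{cK}R/\eta$.

(b) For every $\delta\in[\eta,1]$ and $K\ge K_0(p,\delta)$, some instance with $\|\theta_1\|_\infty\le2\delta$ has $T_{\delta/5}\ge\exp(K^c)/\eta$.

**Proof Sketch:** By Eqs. (1) and (2), when $j$ arms share one side of the balance equally, each moves at a speed proportional to $j^{-s}$.

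Suppose that $m$ identical arms, the *carriers*, have a large logit $H$. Let $m'$ better carriers rise from logit $0$, together with one *escort* whose reward is slightly lower than theirs. The two groups meet at height
$$u=\frac{m^sH}{m^s+(m'+1)^s}.$$
There the value $V_t$ passes the escort's reward, so the escort changes sides and descends with the old carriers. When they are back at $0$, the new carriers have a height $H'$ that satisfies
$$(m')^sH'=\frac{(m+1)^s+(m')^s}{m^s+(m'+1)^s}\cdot m^sH .$$
The factor equals $(3^s+1)/2^{s+1}$ for $(m,m')=(2,1)$, and its reciprocal for $(m,m')=(1,2)$. Unless $x\mapsto x^s$ is affine, one of the two exceeds $1$. The affine cases $s=0$ and $s=1$ are exactly $p=\infty$ and $p=2$.

A handover without an escort has factor $1$. Alternating the two kinds of handover therefore makes the height grow geometrically. The joint ascent of an escort and its carriers is unstable, so we use a topological argument to tune all escorts at once. For part (b), we add many zero-reward arms and run NSD backwards until the policy is nearly uniform.

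At $p=1$, the delay becomes infinite.

**Theorem 5.** Let $K\ge4$ and $\delta\in(0,1/6)$. Take $r=(1,1-\delta,0,\dots,0)$ and $\theta_1=(0,3\delta,0,\dots,0)$. With any positive step-sizes, `Sign CD-GS` only ever updates the second arm, and $f(\theta_t)>\delta$ for all $t$.

The uniform initialization in Vaswani et al. (2026, Cor. 1) is thus essential for `Sign CD-GS`. An arbitrarily small perturbation can prevent convergence to the optimal arm.

## 6 Conclusion

We determined the worst-case complexity of $\ell_p$ steepest descent on softmax bandits. It is polynomial in $K$, $R$ and $\ln(1/\epsilon)$ exactly when $p\in\{2,\infty\}$. Only `Sign GD` is logarithmic in $K$.

Our results concern exact gradients and a single state, and we have not determined the base of the exponential. By continuity, Theorem 4 holds on an open set of instances, so tied rewards are inessential. That set may be very small. The behaviour of these norms under random initialization, or with step-sizes above $\min\{1,p-1\}$, remains open.

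## A Related Work

The closest work falls into two groups.

- **Linear rates for softmax policies.** Such rates are known for normalized GD (Mei et al., 2021), line-search (Lu et al., 2024), adaptive step-sizes (Liu et al., 2024) and NSD (Vaswani et al., 2026). We are not aware of earlier bounds that separate the $\ell_p$ norms on this objective.

- **Plateaus.** Mei et al. (2020b) show that GD escapes slowly from sub-optimal corners of the simplex. Li et al. (2023) compound such delays along the states of an MDP. Known remedies use the structure of the problem. They include natural gradients (Agarwal et al., 2021), other parameterizations (Mei et al., 2020b; Labbi et al., 2026) and gated gradients (Mei and Osband, 2026). We study generic optimizers that see only $\nabla f$.

**Other work:** Benhaim et al. (2026) find a logarithmic dependence on vocabulary size for sign descent on a cross-entropy model, under a random model of its oscillations.

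Several of our ingredients have precedents:

- Improvement identities like Lemma 1 appear in Liu et al. (2024) and Mei and Osband (2026).
- For GD, the fact that the optimal arm keeps the lead is due to Mei et al. (2020a). Conservation of the sum of logits is standard.
- For Euclidean gradient flow, Barzdukas et al. (2026) use the substitution $e^{-\theta}$ that underlies Lemma 2.
- The product potential in Theorem 1 adapts Radzik's (1992) analysis of the discrete Newton method.
- Lemma 4 below is an instance of the classical topological shooting method.

## B Proofs for Section 3

**Proof of Lemma 1.** Since $\sum_aG_t(a)=0$,
$$Z_{t+1}(V_{t+1}-V_t)=\sum_aG_t(a)e^{\eta d_t(a)}=\sum_aG_t(a)\big(e^{\eta d_t(a)}-1\big).$$
Every term in the last sum is non-negative, and at least one is positive. For $\eta\le1$, use $\langle G_t,d_t\rangle=\|G_t\|_q$ and the bound $(e^x-1)/x\in[e^{-1},e]$ for $|x|\le1$. The last claim follows from $Z_{t+1}\le eZ_t$. ∎

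**Proof of Lemma 2.** Put $x=s\eta d_t(a)$. Then $X_t(a)-X_{t+1}(a)=X_t(a)\,x\,\phi_t(a)$ with $\phi_t(a)=\int_0^1e^{-xy}\,dy$. Now substitute Eq. (1). ∎

**Proof of Lemma 3.** Fix a finite $u<t(a_0)$, and split the steps $t<u$ into two sets.

The steps with $V_t<r(a_0)-\Delta$ form an initial segment. By Lemma 2, each lowers the positive number $X_t(a_0)$ by at least $e^{-s}\Delta^s\sigma_t$.

If any steps remain, then $V_u\ge r(a_0)-\Delta$. Since $u<t(a_0)$, some worse arm $b$ has $X_u(b)<1$. Each remaining step raises $X_t(b)$ by at least $\Delta^s\sigma_t$.

Combining the two sets and using $X_1(a_0)\ge1$,
$$\sum_{t<u}\sigma_t\le\Delta^{-s}(e^s+1)X_1(a_0).\tag{3}$$

The set of falling arms is eventually constant, and their logits decrease. By Eq. (2), $\|G_t\|_q$ is therefore bounded, so $\sum_t\sigma_t=\infty$. Together with Eq. (3), this shows that $t(a_0)<\infty$.

Choose $C_0$ so that $(e^s+1)e^{-sC_0}\le1-e^{-s}$. For an arm $a$ as in the statement, the right side of Eq. (3) is at most $(1-e^{-s})X_1(a)$. A step lowers $X_t(a)$ by at most $\sigma_t$. Hence $X_u(a)\ge e^{-s}X_1(a)$, that is, $\theta_u(a)\le\theta_1(a)+1$. The final step adds at most $1$. ∎

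## C Proofs for Section 4

Write $w_t(a)=e^{\theta_t(a)-\theta_t(a^*)}$ and $W_t=\sum_aw_t(a)=1/\pi_t(a^*)$.

### C.1 Proof of Theorem 1

Let $P_t=\sum_aw_t(a)(r(a)-V_t)_+$ and $\lambda=1-e^{-\eta}$. A step leaves the weights $w_t(a)$ of rising arms unchanged. It multiplies those of falling arms by $e^{-2\eta}$, and all others by $e^{-\eta}$. By Eq. (2),
$$W_{t+1}(V_{t+1}-V_t)=\sum_aw_{t+1}(a)(r(a)-V_t)=(1-e^{-2\eta})P_t\ge\lambda P_t.$$

Let $x$ be the probability under $\pi_{t+1}$ of the arms that are rising at iteration $t+1$. These arms were also rising at iteration $t$, so
$$P_{t+1}\le P_t-xW_{t+1}(V_{t+1}-V_t)\le(1-\lambda x)P_t.$$
All other weights shrink at the next step, so
$$W_{t+2}\le\big(1-\lambda(1-x)\big)W_{t+1}.$$
By the AM–GM inequality,
$$P_{t+1}W_{t+2}\le(1-\lambda/2)^2P_tW_{t+1}.$$
The stated bound follows from $f(\theta_{T+1})\le P_{T+1}W_{T+2}$ and $P_1W_2\le f(\theta_1)W_1^2$. Since $W_1\le Ke^R$, we obtain $T_\epsilon=O(L/\eta)$ for $\eta\le1$.

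For tightness, give $a^*$ reward $1$ and logit $0$. Give every other arm reward $0$ and logit $R$. After $T$ steps, $f/(1-f)=(K-1)e^{R-2\eta T}$, so $T_\epsilon=\Omega(L/\eta)$. ∎

### C.2 Proof of Theorem 2

**Upper bound for $p>1$.** If $a^*$ has the largest logit, then it has the largest $G_t(a)$, and hence the largest $d_t(a)$. By induction, $d_t^*:=d_t(a^*)\ge d_t(a)$ for all $a$ and $t$.

Let $u_t(a)=w_t(a)(r(a)-V_t)$ and $N_t=\|u_t\|_q$. Then $f(\theta_t)\le N_t$ and $N_1\le K$. The numbers $\rho_t(a)=|u_t(a)|^q/N_t^q=|d_t(a)|^p$ sum to one. Define the non-negative quantities
$$b_t=\sum_a\pi_t(a)\big(d_t^*-d_t(a)\big),\qquad h_t=\sum_a\rho_t(a)\big(d_t^*-d_t(a)\big).$$

A step multiplies $w_t(a)$ by $e^{-\eta(d_t^*-d_t(a))}$, whose exponent lies in $[-2,0]$. This has two consequences. First, $W_{t+1}\le(1-c\eta b_t)W_t$. Since $W_1\le K$ and $W_t\geq 1$,
$$\eta\sum_tb_t\le C\ln K.\tag{4}$$
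Second, the vector $\tilde u(a)=w_{t+1}(a)(r(a)-V_t)$ satisfies
$$\|\tilde u\|_q=N_t\Big(\sum_a\rho_t(a)e^{-q\eta(d_t^*-d_t(a))}\Big)^{1/q}\le(1-c\eta h_t)N_t.$$

We have $u_{t+1}=\tilde u-(V_{t+1}-V_t)w_{t+1}$. By Hölder's inequality,
$$N_{t+1}=\langle d_{t+1},u_{t+1}\rangle\le\|\tilde u\|_q-W_{t+1}(V_{t+1}-V_t)\,(d^*_{t+1}-b_{t+1}).$$
Lemma 1 places $W_{t+1}(V_{t+1}-V_t)$ between $e^{-2}\eta N_t$ and $e\eta N_t$. Therefore
$$\ln(N_{t+1}/N_t)\le-c\eta(h_t+d^*_{t+1})+C\eta b_{t+1}.\tag{5}$$

Since $|d_t(a)|\le2d_t^*-d_t(a)$, Jensen's inequality gives
$$h_t+d_t^*\ge\sum_a\rho_t(a)^{1+1/p}\ge K^{-1/p}.$$
Sum Eq. (5) over $t<T$. Shifting the index of $d^*$ costs at most a constant, so Eq. (4) yields
$$\ln f(\theta_T)\le C\ln K-c\eta(T-1)K^{-1/p}.$$

**Upper bound for $p=1$.** Suppose that some optimal arm has the largest logit. Then any rising arm selected by the method is also an optimal arm with the largest logit, so the property persists. Such an arm has probability at least $1/K$. Lemma 1 gives $f(\theta_{t+1})\le(1-e^{-2}\eta/K)f(\theta_t)$.

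**Lower bound.** Give $n_0=\lceil K/2\rceil-1\ge K/4$ arms reward $0$, and the other $n_1>n_0$ arms reward $1$.

For $p>1$, symmetry gives $|d_t(a)|\le n_0^{-1/p}$ for all $a$. For $p=1$, Eq. (2) and $n_1>n_0$ show by induction that only zero-reward arms are selected.

In both cases, the optimal arms share one logit. Its lead over the mean logit of the other arms grows by at most $2\eta n_0^{-1/p}$ per step. By Jensen's inequality, after $T$ steps,
$$\frac f{1-f}\ge\frac13\exp\big(-2\eta Tn_0^{-1/p}\big).$$
For $\epsilon\le1/K$ and $K\geq 8$, this proves the claim. ∎

### C.3 Proof of Theorem 3

**Upper bounds.** Fix a finite $T\le T_\epsilon$ and consider the steps $t\le T$. Let $\Lambda=\ln(2K/\epsilon)+2$ and $\ell=R+\Lambda=O(L)$. For $a\ne a^*$, define the height
$$x_t(a)=\big(\theta_t(a)-\theta_t(a^*)+\Lambda\big)_+ .$$
Initially, $x_1(a)\le\ell$. Let $\mathcal B_t$ be the set of falling arms of height at least $2$. Any other falling arm satisfies
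$$|G_t(b)|\le \frac{\epsilon\,e^{\theta_t(a^*)}}{2K}\le\frac{G_t(a^*)}{2K}.$$
By Eq. (2),
$$\sum_{b\in\mathcal B_t}|G_t(b)|\ \ge\ \sum_{a\ne a^*}G_t(a)_++\tfrac12G_t(a^*)\ \ge\ \tfrac14\|G_t\|_q.\tag{6}$$

At step $t$, the height of any arm $a$ increases by at most $\eta d_t(a)_+$. The height of each $b\in\mathcal B_t$ decreases by at least $\eta|d_t(b)|$. Define
$$U(a)=\eta\sum_{t\le T}d_t(a)_+,\qquad F(a)=\eta\sum_{t\le T}|d_t(a)|\,\mathbf 1\{a\in\mathcal B_t\}.$$
A falling arm never rises again, so
$$F(a)\le\max_{t\le T}x_t(a)\le\ell+U(a).$$

*Case $p=2$.* Here $d_t$ is proportional to $G_t$. The first inequality in Eq. (6) shows that $\sum_{a\ne a^*}x_t(a)$ is non-increasing. Hence $F(a)\le K\ell$. The second inequality gives $\eta T/4\le\sum_aF(a)\le K^2\ell$.

*General case.* Let $\nu=\max\{1,s\}$. The map $y\mapsto(\eta\sum_ty_t^s)^{1/\nu}$ is monotone and subadditive on non-negative sequences. Divide Eq. (6) by $\|G_t\|_q$ and apply this map. While $a$ is rising, every arm of $\mathcal B_t$ is worse than $a$. Thus, for $a\ne a^*$,
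$$U(a)^{1/\nu}\le\sum_{b:\,r(b)<r(a)}F(b)^{1/\nu},\qquad(4^{-s}\eta T)^{1/\nu}\le\sum_bF(b)^{1/\nu}.$$
Number the arms other than $a^*$ by increasing reward. Then
$$F(j)^{1/\nu}\le\ell^{1/\nu}+\sum_{i<j}F(i)^{1/\nu},$$
so $F(j)^{1/\nu}\le2^{j-1}\ell^{1/\nu}$. It follows that $T\le4^s2^{\nu K}\ell/\eta$.

**Lower bound for $p=2$.** Let $n=\lfloor K/2\rfloor$, $D=\ln(2n)+C_0+2$ and $H=R-nD$. For $k=1,\dots,n$, give arm $k$ reward $k/n$ and logit $-kD$. Give the remaining arms reward $0$ and logit $H$.

The condition on $R$ ensures that $H\ge\max\{R/2,(n+1)D\}$. The sum of the logits is therefore at least $nH/2$, and `Norm.GD` conserves this sum.

Apply Lemma 3 to arm $k$ with $\Delta=1/(2n)$. At iteration $t(k)$, every other arm has a non-positive logit, so $\theta_{t(k)}(k)\ge nH/2$. By definition, $t(k+1)\ge t(k)$ and $\theta_{t(k+1)}(k)\le0$. Hence
$$t(k+1)-t(k)\ge\frac{nH}{2\eta}.$$
At iteration $t(\lfloor n/2\rfloor)$, an arm with reward at most $1/2$ has probability at least $1/2$. Thus $f\ge1/4$ at that iteration, and $T_{1/5}=\Omega(K^2R/\eta)$. At the same iteration, $\pi(a^*)\le e^{-nH/2}$, as used in Implication 2. ∎

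## D Proofs for Section 5

### D.1 The Ladder

NSD is unchanged by increasing affine maps of the rewards, and it commutes with a common shift of the logits. We work with rewards in $[n-M,n]$, where $M\ge n+1$, and rescale them to $[0,1]$ when needed. Lemma 1 holds at any reward scale.

Fix $\xi\in(0,1/4]$, to be chosen as a function of $p$. In this appendix, $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$ and $\xi$. The *ladder* has levels $k=0,\dots,n$ and consists of the following arms.

- **Carriers.** Level $k$ has $m_k$ copies of an arm $A_k$ with reward $k$. Here $m_k=1$ for even $k$ and $m_k=2$ for odd $k$. The initial logits are $\theta_1(A_0)=H$ and $\theta_1(A_k)=-kD$ for $k\ge1$. By symmetry, copies keep equal logits.
- **Escorts.** For $k\ge1$, let $\chi_k=1$ if $(s-1)(m_{k-1}-m_k)>0$, and let $\chi_k=0$ otherwise. If $\chi_k=1$, level $k$ also has an arm $E_k$ with reward $k-\xi$. Its initial logit is $-kD+z_k$, where $z_k\in[-1,1]$ is supplied by Lemma 4 below.

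We also allow any set of *background* arms with rewards in $[n-M,-1]$, non-positive initial logits and total weight $\sum_be^{\theta_1(b)}\le2$.

Choose $D=2\ln M+O(1)$ so that
$$D\ge\ln(2M/\xi)+C_0+1,\qquad3nMe^{3-D}\le\xi^2/2.\tag{7}$$
We always take $H\ge D$. Then $\sum_ae^{\theta_1(a)}(r(a)+1)\ge e^H-2M>0$. Hence $V_1>-1$, and the background arms fall from the start.

Let $t_0=1$. For $k\ge1$, let $t_k$ be the first iteration at which $V_t\ge k-\xi/2$ and all arms with reward below $k$ have non-positive logits. This is the time $t(A_k)$ of Lemma 3, with $\Delta=\xi/(2M)$ after rescaling. The times $t_k$ are finite and non-decreasing. Define
$$\Phi_k=m_k^s\,\theta_{t_k}(A_k),\qquad\Gamma_k=\frac{(m_k+\chi_{k+1})^s+m_{k+1}^s}{m_k^s+(m_{k+1}+\chi_{k+1})^s}.$$
The numbers $\Gamma_k$ alternate between $1$ and
$$\Gamma=\max\left\{\frac{3^s+1}{2^{s+1}},\ \frac{2^{s+1}}{3^s+1}\right\}.$$
We have $\Gamma>1$, because $x^s$ is strictly convex for $s>1$ and strictly concave for $0<s<1$.

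### D.2 Proof of Theorem 4(a)

Lemma 5 below provides constants $C_1(p)$ and $C_2(p,\xi)$. If $k<n$ and $\Phi_k\ge C_2nD/\xi$, it gives
$$V_{t_k}<k+\tfrac12,\qquad\Phi_{k+1}\ge\big(1-(C_1+1)\xi\big)\Gamma_k\Phi_k.$$
Choose $\xi$ so small that $1-(C_1+1)\xi\ge1/2$ and $\lambda:=(1-(C_1+1)\xi)^2\Gamma>1$. If $H\ge2C_2nD/\xi$, induction gives $\Phi_k\ge\lambda^{\lfloor k/2\rfloor}H/2$ for every $k$.

Take $k=\lfloor n/2\rfloor$. The logit of $A_k$ starts below zero and grows by at most $\eta$ per step. For large $n$, after rescaling the rewards,
$$t_k\ge e^{cn}H/\eta,\qquad f(\theta_{t_k})>\frac{n-1}{2M}.\tag{8}$$

Now set $n=\lfloor(K-1)/3\rfloor$, $M=n+1$ and $H=R-nD$. The ladder has at most $K$ arms. Make the remaining arms background arms with reward $-1$ and logit $-\ln K$. The deficit is $R$. The condition $R\ge CK\ln K$ ensures that $H\ge\max\{R/2,\,2C_2nD/\xi\}$, so Eq. (8) proves the claim. ∎

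### D.3 Proof of Theorem 4(b)

Fix $\delta$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $\eta$. Set
$$n=\big\lfloor K^{1/(p(2s+3))}\big\rfloor,\qquad M=\frac{2(n+1)}\delta,\qquad H=\frac{2C_2nD}\xi.$$
We use two kinds of background arms.

- One *source* arm has reward $-1$ and logit $0$. We call the source and the ladder arms the *main* arms. Their number is $n'\le3n+2$.
- The other $N=K-n'$ arms are *zero* arms. They have reward $n-M$ and logit $-B$, where $B=nD+1+\ln N$.

After rescaling, the zero arms have reward $0$, and the main arms have rewards in $[1-\delta/2,1]$. By Eq. (8), the trajectory from this state $\theta_1$ has $f>\delta/5$ for $e^{cn}/\eta$ iterations. It remains to show that NSD reaches $\theta_1$ from a nearly uniform policy.

**Step 1: Extending the trajectory backwards.** Work in the subspace where all zero arms have the same logit. Let $d(x)$ be the direction in Eq. (1) at $x$. The continuous map $x\mapsto\theta_{t+1}-\eta d(x)$ sends the $\ell_\infty$ ball of radius $\eta$ around $\theta_{t+1}$, within this subspace, to itself. Brouwer's theorem gives a fixed point, which is a predecessor $\theta_t$. We obtain $\theta_0,\theta_{-1},\dots$ in this way.

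In unscaled rewards, Eq. (7) gives $\sum_ae^{\theta_1(a)}r(a)\le-1+\xi^2/2<0$. Thus $V_t<0$ for $t\le1$, and every ladder arm is rising at these times.

**Step 2: The extension is short.** Take any $\tau\le0$ such that all main logits exceed $-B$ at times $\tau+1,\dots,1$. Between times $\tau$ and $1$, the ladder arms rise by at most $Y:=n'(H+B+1)$ in total.

The zero arms never rise. By Eq. (2), every step therefore has a main arm with $d_t(a)\ge(2n')^{-s}$. Hence there are at most $(2n')^sY/\eta$ steps at which the source is not rising. The source ends at logit $0$, so its peak is at most $(2n')^sY$. Its total rise is then at most $2(2n')^sY$. Counting all steps in the same way,
$$\eta(1-\tau)\le3(2n')^{2s}Y=O(n^{2s+2}\ln K).$$

It follows that there is a latest time $\tau\le0$ at which some main logit is at most $-B$. Fix this $\tau$. A zero arm moves by at most $\eta N^{-1/p}$ per step. By the choice of $n$, it moves by $o(1)$ between times $\tau$ and $1$.

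**Step 3: $\theta_\tau$ is nearly uniform.** Use the rescaled rewards, and add $B$ to all logits. Three facts now hold:

- The zero arms have logits in $[0,o(1)]$ at times $\tau,\dots,1$.
- Every main arm has $X_1(a)\le N^{-s}=o(1)$.
- The smallest main logit at time $\tau$ lies in $[-\eta,0]$.

Lemma 2, applied to a zero arm, gives $\sum_{t=\tau}^0\sigma_tV_t^s=o(1)$. The steps with $V_t\ge\delta/4$ therefore contribute $o(1)$ to $\sum_{t=\tau}^0\sigma_t$.

Let $\Sigma$ be the contribution of the other steps. At those steps, every main arm has $r(a)-V_t\in[1-3\delta/4,1]$. By Lemma 2, every main arm satisfies
$$e^{-s\eta}(1-3\delta/4)^s\,\Sigma-o(1)\le X_\tau(a)\le\Sigma+o(1).$$
Some main arm has $X_\tau(a)\ge1$, so $\Sigma\ge1-o(1)$. Hence every main logit is at most
$$\eta-\ln(1-3\delta/4)+o(1)\le(1+\ln4)\delta+o(1).$$
For large $K$, all logits at time $\tau$ thus lie in $[-\delta,3\delta]$. Subtracting $\delta$ from each gives the required initialization. ∎

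### D.4 Proof of Theorem 5

As long as only arm $2$ has moved,
$$G_t(1)=1-V_t,\qquad G_t(2)=(K-1)V_t-1,\qquad G_t(b)=-V_t\quad(b\ge3).$$
If $V_t>2/K$ and $K\ge4$, then $G_t(2)>\max\{1-V_t,V_t\}$. Arm $2$ is then selected and raised, and $V_t$ increases.

It therefore suffices to check that $V_1>2/K$. This is equivalent to $e^{3\delta}(K-2-K\delta)>K-2$. It holds because $K/(K-2)\le2$ and $(1+3\delta)(1-2\delta)>1$.

Finally, $G_t(2)>0$ means that $V_t<1-\delta$. ∎

### D.5 Helper Lemmas

We use the Poincaré–Miranda theorem (Miranda, 1940). It states that a continuous map $F:[-1,1]^j\to\mathbb R^j$ has a zero if, for every $i$, $F_i\ge0$ on the face $z_i=1$ and $F_i\le0$ on the face $z_i=-1$.

Let $\beta=-\ln(1-2\xi)$, and note that $0<\beta<1$.

**Lemma 4 (Tuning the escorts).** There is a choice of $z$ with the following properties. For each level $k$ with an escort, let $g_t=\theta_t(E_k)-\theta_t(A_k)$. Then:

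- $0\le g_t\le\beta$ up to and including the first iteration with $V_t\ge k-1/2$.
- $g_t\le\beta$ as long as $V_t<k$.

*Proof.* When $V_t<k$,
$$\frac{G_t(E_k)}{G_t(A_k)}=e^{g_t}\left(1-\frac\xi{k-V_t}\right).\tag{9}$$
If $V_t<k-1/2$, the bracket lies in $(e^{-\beta},1)$. At such a step, $g_t>\beta$ implies $g_{t+1}>g_t$, and $g_t<0$ implies $g_{t+1}<g_t$.

Let $Q$ be the cube of all vectors $z$. Let $U_k^+\subset Q$ contain those $z$ for which some $t$ satisfies $g_t>\beta$ and $V_u<k-1/2$ for all $u<t$. Define $U_k^-$ in the same way, using $g_t<0$.

The iterates depend continuously on $z$, so both sets are open in $Q$. They are disjoint by the first paragraph. Taking $t=1$ shows that $U_k^\pm$ contains the face $z_k=\pm1$.

Apply the Poincaré–Miranda theorem to
$$F_k(z)=\operatorname{dist}(z,Q\setminus U_k^+)-\operatorname{dist}(z,Q\setminus U_k^-).$$
This function is positive on $U_k^+$ and negative on $U_k^-$. A common zero of all the $F_k$ therefore lies in none of these sets, which proves the first property.

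If $k-1/2\le V_t<k$, the bracket in Eq. (9) is at most $e^{-\beta}$. Then $g_t\le\beta$ implies $g_{t+1}\le g_t$, which proves the second property. ∎

**Lemma 5 (One handover).** Let $\eta\le\min\{1,1/s\}$ and take $z$ from Lemma 4. There are constants $C_1(p)$ and $C_2(p,\xi)\ge1$ with the following property. If $k<n$ and $\Phi_k\ge C_2nD$, then $V_{t_k}<k+1/2$ and
$$\Phi_{k+1}\ge(1-C_1\xi)\Gamma_k\Phi_k-C_2nD.$$

*Proof.* Write $A,A',E,m,m',\chi$ for $A_k,A_{k+1},E_{k+1},m_k,m_{k+1},\chi_{k+1}$. If $\chi=0$, omit all references to $E$. Two facts control the other arms for $t_k\le t\le t_{k+1}$.

**(F1)** The arms with reward below $k$ are falling and have non-positive logits. Their total weight is at most $3n+2$. This follows from the definition of $t_k$ and the assumptions on the background arms.

**(F2)** The arms of levels $k+2$ and above have logits at most $3-(k+2)D$, by Lemma 3. By Eq. (7), their total weight is at most $1$, and their values $|G_t(a)|$ sum to at most $\frac{\xi^2}2e^{-(k+1)D}$.

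At time $t_k$, all levels above $k$ have non-positive logits. For $k=0$ this holds by construction, and for $k\ge1$ it follows from Lemma 3. If $V_{t_k}\ge k+1/2$, Eq. (2) would give $e^{\theta_{t_k}(A)}/2\le3nM$. This contradicts the hypothesis when $C_2$ is large, so the first claim holds.

Let $t'$ be the first iteration with $V_t\ge k+1/2$, and let $t''$ be the first with $V_t\ge k+1-\xi/2$. Then $t_k<t'\le t''\le t_{k+1}$. The arm $A'$ rises until $t''$, so $\theta_t(A')\ge-(k+1)D$ for $t\le t''$.

**Phase 1: The groups meet ($t_k\le t<t'$).** Here $G_t(A')\ge e^{\theta_t(A')}/2$, and Lemma 4 gives $G_t(E)\le e^\beta G_t(A')$. Whenever $A$ is falling, Eq. (2) and (F2) imply
$$m|G_t(A)|\le(e^\beta+\xi^2)(m'+\chi)\,G_t(A').$$
Put $\kappa=(e^\beta+\xi^2)^s$. By Eq. (1), the quantity
$$J_t=m^s\theta_t(A)+\kappa(m'+\chi)^s\theta_t(A')$$
does not decrease at such a step. At the other steps, neither logit decreases. Hence $J_{t'}\ge\Phi_k-O(nD)$.

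At time $t'$, we have $|G_{t'}(A)|\ge e^{\theta_{t'}(A)}/2$. By Lemma 4 and (F2), the rising side of Eq. (2) is $O(e^{\theta_{t'}(A')})$. Thus $\theta_{t'}(A)\le\theta_{t'}(A')+O(1)$. The bound on $J_{t'}$ now gives
$$\theta_{t'}(A')\ge u-O(nD),\qquad u:=\frac{\Phi_k}{m^s+\kappa(m'+\chi)^s}.$$

At time $t'-1$, Eq. (2) and (F1) give
$$\tfrac12e^{\theta_{t'-1}(A')}\le e^{\theta_{t'-1}(A)}+(3n+2)M.$$
For large $C_2$, the last term is at most half of the left side. Hence $\theta_{t'}(A)\ge\theta_{t'}(A')-O(1)$.

Together with Lemma 4, this shows that the logits of $A$, $E$ and $A'$ at time $t'$ are within $O(1)$ of each other. All three are at least $u-O(nD)$.

**Phase 2: The escort changes sides ($t'\le t<t''$).** In this phase $A'$ rises and $A$ falls, and Lemma 4 gives $\theta_t(E)\le\theta_t(A')+1$. The remaining arms have total weight at most $3n+3\le e^{\theta_t(A')}$. Therefore $\pi_t(A')=\Omega(1)$.

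Since $r(A')-V_t>\xi/2$, Lemma 1 gives $V_{t+1}-V_t=\Omega(\eta)$. It follows that $\eta(t''-t')=O(1)$. The conclusion of Phase 1 thus also holds at time $t''$.

**Phase 3: The groups separate ($t''\le t<t_{k+1}$).** Both $A$ and $E$ are now falling, with rewards at least $\xi/2$ below $V_t$. By (F1) and the definition of $t_{k+1}$, at least one of them has a positive logit. Hence
$$S_t:=m|G_t(A)|+\chi|G_t(E)|\ge\xi/2.$$
Using $\sum_aG_t(a)=0$ and (F2), we get $m'G_t(A')\ge S_t-\xi^2/2\ge(1-\xi)S_t$. By Eq. (1),
$$(m')^sd_t(A')\ge(1-\xi)^s(m+\chi)^s\big(|d_t(A)|-|\zeta_t|\big),\tag{10}$$
where $\zeta_t=|d_t(A)|-|d_t(E)|$ if $\chi=1$, and $\zeta_t=0$ otherwise.

We claim that $\eta\sum_t|\zeta_t|=O(1)$ over this phase. For $\chi=1$, write
$$y_t=\ln\frac{|G_t(A)|}{|G_t(E)|}=\theta_t(A)-\theta_t(E)+\psi_t,\qquad\psi_t=\ln\frac{V_t-k}{V_t-(k+1-\xi)}.$$
The sequence $\psi_t$ is decreasing and lies in $[0,\ln(2/\xi)]$. In particular, $|y_{t''}|=O(1)$.

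Since $|d_t(A)|/|d_t(E)|=e^{sy_t}$, the number $\zeta_t$ has the sign of $y_t$, and
$$|\zeta_t|\le1-e^{-s|y_t|}\le s|y_t|.$$
We also have $y_{t+1}=y_t-\eta\zeta_t+\psi_{t+1}-\psi_t$. Because $\eta s\le1$,
$$|y_{t+1}|\le|y_t|-\eta|\zeta_t|+\psi_t-\psi_{t+1}.$$
Telescoping proves the claim.

During this phase, the logit of $A$ falls from at least $u-O(nD)$ to at most $0$. Summing Eq. (10) and adding $(m')^s\theta_{t''}(A')$ gives
$$\Phi_{k+1}\ge\big((m')^s+(1-\xi)^s(m+\chi)^s\big)u-O(nD)\ge\frac{(1-\xi)^s}\kappa\,\Gamma_k\Phi_k-O(nD).$$
Finally, $(1-\xi)^s/\kappa\ge1-C_1\xi$ for a constant $C_1$ that depends only on $p$. ∎
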